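# Symmetric storage on an arbitrary wiring graph

Claude

*Autonomous unpublished manuscript*

**Cliques are optimal, and every homogeneous wiring has a sharp capacity**

Random binary patterns, optimal symmetric weights, polynomially many neurons

## Abstract

A network of $n$ neurons has real symmetric weights on the edges of a prescribed graph, and free biases. It must store $m$ iid unbiased binary patterns as strict fixed points. Assume $n\le m^K$ for a fixed $K$. We prove that no graph of mean degree $\bar d$ stores more than $(\alpha_*+o(1))\bar d$ patterns, where $\alpha_*\approx1.632$, and that cliques attain this bound.

For homogeneous graphs of degree $d$, in which all neurons see the same limiting subgraph densities, we prove a sharp threshold at $m=\alpha_cd$. The constant $\alpha_c$ is determined by one least-squares residual. It lies in $(1,\alpha_*]$ and equals $\alpha_*$ exactly when the clustering coefficient tends to one. We evaluate it for complete bipartite graphs and for random dilution at every edge density. The latter formula connects the diluted replica value $1.278$ to $\alpha_*$.

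The proof combines a diagram calculus that is uniform in the graph, a rescaling that distributes synapses among neurons, and an online procedure that turns approximate storage into strict storage.

## 1 Results, exact hypotheses, and reading guide

For every wiring graph with polynomially many neurons, storage of $m$ random patterns requires

$$\boxed{m\le(\alpha_*+o(1))\,\bar d,\qquad \alpha_*\approx1.632.}$$

Equivalently, such a network stores at most $2\alpha_*+o(1)\approx3.264$ bits per synapse. The constant is best possible.

The starting point is the manuscript [1]. It bounds the capacity of the complete graph by $2-10^{-29}$, sets $1.9$ as a target, and stresses that diluted calculations do not determine the fully connected case. The theorems below place both cases in one formula.

**Proof status.** Theorem 1.1 covers all graphs with $n\le m^K$. The two-sided threshold is proved for homogeneous graphs only. Apart from textbook facts, the proof uses the two estimates stated in Section 1.3. Decimals are numerical evaluations of exact formulas, and only $\alpha_*<1.64$ enters a proof.

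### 1.1 What the wiring problem asks

Let $G$ be a simple graph on $[n]$ with degrees $d_i$ and mean degree $\bar d$. Let $S\in\{-1,1\}^{n\times m}$ have independent uniform entries, with rows $s_i$ and columns $s^\mu$. Say that $G$ *stores* $S$ if some symmetric matrix $J$, supported on the edges of $G$, and some $h\in\mathbb R^n$ satisfy

$$S_{i\mu}\big((JS)_{i\mu}+h_i\big)>0\qquad\text{for all }i,\mu.\tag{1}$$

Without symmetry the neurons are separate perceptrons, and only their degrees matter. With symmetry each weight serves two neurons, and the answer depends on the cycles of $G$.

Throughout, $m\to\infty$ and $n\le m^K$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-D})$ for every fixed $D$.

### 1.2 The demand function and the three theorems

Let $\phi,\Phi$ be the standard Gaussian density and distribution function. Define the *demand* $\Delta:(0,1)\to(0,1)$ parametrically by

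$$\Delta(\rho)=\Phi(-t)\quad\text{when}\quad\rho=\Phi(-t)\Big(1+\frac{t\Phi(t)}{\phi(t)}\Big),\qquad t\in\mathbb R.\tag{2}$$

Set $\Delta(0)=1$ and $\Delta=0$ on $[1,\infty)$. Let $\alpha_*$ solve $\Delta(1/\alpha)=1/(2\alpha)$. Explicitly, $\alpha_*=1/(2\Phi(-t_*))$, where $t_*\Phi(t_*)=\phi(t_*)$.

Write $e(A)$ for the number of edges with at least one end in $A$.

**Theorem 1.1 (Every graph).** *Fix $\varepsilon,K>0$. Uniformly over graphs with $n\le m^K$, storage fails w.o.p. if some set $A$ satisfies*

$$e(A)<m\sum_{i\in A}\big(\Delta(d_i/m)-\varepsilon\big).\tag{3}$$

*In particular, it fails w.o.p. if $m\ge(\alpha_*+\varepsilon)\bar d$.*

For a connected rooted graph $F$ on $|F|$ vertices, let $\hom_i(F,G)$ count homomorphisms that send the root to $i$. A sequence of graphs is *homogeneous of degree $d$* if $d\to\infty$, $n\le d^K$, and for every such $F$,

$$\hom_i(F,G)/d^{|F|-1}\longrightarrow\tau(F)\quad\text{uniformly in }i,\qquad\tau(K_2)=1.$$

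The number $\tau(K_3)$ is the limiting clustering coefficient. Every vertex-transitive sequence with $d\to\infty$ and $n\le d^K$ has a homogeneous subsequence.

**Theorem 1.2 (Homogeneous graphs).** *For a homogeneous sequence and $m/d\to\alpha>1$, the limit*

$$\rho(\alpha)=1-\lim\frac1{nm}\,\mathbb E\min_J\|JS-S\|_F^2$$

*exists, where $J$ ranges over symmetric matrices supported on the edges. The equation*

$$\Delta(\rho(\alpha))=\frac1{2\alpha}\tag{4}$$

*has a unique root $\alpha_c>1$. The storage probability tends to one if $\lim m/d<\alpha_c$ and to zero if $\lim m/d>\alpha_c$. Moreover $\alpha_c\le\alpha_*$, with equality if and only if $\tau(K_3)=1$.*

Let $\mathrm{MP}_y$ be the Marchenko–Pastur law of $SS^\top/m$ when $n/m\to y$.

**Theorem 1.3 (Explicit wirings).**

*(a) For fixed $0<c<1$, the random graph $G(n,c)$ is almost surely homogeneous of degree $cn$. With $X,X'$ independent of law $\mathrm{MP}_{1/(c\alpha)}$,*

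$$\rho(\alpha)=1+z-\frac1{\mathbb E(X+z)^{-1}},\qquad\text{where }z>0\text{ solves}\quad\mathbb E\frac{X+X'}{X+X'+2z}=c.$$

*The threshold is continuous in $c$. It tends to $\alpha_*$ as $c\to1$ and to the value in (b) as $c\to0$.*

*(b) If all degrees are $(1+o(1))d$, $n\le d^K$, and any two neurons have $o(d)$ common neighbours, then $\rho(\alpha)=1/(\alpha+\frac12)$ and $\alpha_c\approx1.278$.*

*(c) For $K_{d,d}$, with $X,X'$ independent of law $\mathrm{MP}_{1/\alpha}$, we have $\rho(\alpha)=\alpha^{-1}\mathbb E[2XX'/(X+X')]$ and $\alpha_c\approx1.20$.*

### 1.3 Why the proof works

A neuron has two resources. The first is its share $\delta m$ of the degrees of freedom. The second is the fraction $\rho$ of its own labels that least squares can fit. Positive margins can be constructed when $\delta>\Delta(\rho)$. When $\delta<\Delta(\rho)$, the same construction in the orthogonal complement gives a positive dual certificate.

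The shares add up to the number of edges. The fit $\rho$ cannot exceed its asymmetric value $d_i/m$. Convexity of $\Delta$ then gives the universal bound. On a clique the asymmetric least-squares weights are already nearly symmetric, so nothing is lost.

**Notation and how to read.** The entrywise product is $x\circ y$, and $\|x\|_m=m^{-1/2}\|x\|$. Constants $c,C$ may change between lines. For $k$ independent sign vectors $s_j\in\{-1,1\}^m$, each of the following holds with failure probability exponentially small in $m$.

**(I1)** If $k\le(1-\varepsilon_0)m$, then for all $w$, with $c,C$ depending on $\varepsilon_0$ [2],
$$c\|w\|\le m^{-1}\Big\|\sum_jw_js_j\Big\|_1\le\Big\|\sum_jw_js_j\Big\|_m\le C\|w\|.$$

**(I2)** If $k\le m\le1.9k$, then $\sum_j|\langle s_j,\lambda\rangle|\ge cm\|\lambda\|$ for all $\lambda\ge0$ [1, Theorem 15.1].

Part I gives the main derivation. Part II proves the two diagram lemmas and the passage to strict storage. Part III evaluates the examples.

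# Part I. Certificates and thresholds

## 2 Two scalar facts about the demand

Let $Z$ be standard Gaussian. Abbreviate $\Phi=\Phi(t)$, $\bar\Phi=1-\Phi$, $\phi=\phi(t)$, $a=\phi+t\Phi$ and $b=\phi-t\bar\Phi$. Then (2) reads $\rho=\bar\Phi a/\phi$, or equivalently $1-\rho=\Phi b/\phi$. Separate the first two Hermite components:

$$(z+t)_+=a+\Phi z+r\zeta(z),\qquad\mathbb E\zeta(Z)^2=1,\quad r>0.\tag{5}$$

Direct integration gives $r^2=\Phi\bar\Phi-ab$ and $\mathbb E\zeta'(Z)^2=\Phi\bar\Phi/r^2$.

**Lemma 2.1.** *The demand is a continuous decreasing bijection of $(0,1)$. It satisfies $\Delta(1-\rho)=1-\Delta(\rho)$ and is convex on $[1/2,\infty)$.*

*Proof.* The symmetry is the substitution $t\mapsto-t$. Also $\rho\to1$ as $t\to\infty$, and $d\rho/dt=r^2/\phi>0$. Hence $\Delta'=-\phi^2/r^2$.

For $k\ge2$ we have $\mathbb E[(Z+t)_+\mathrm{He}_k(Z)]=\phi\,\mathrm{He}_{k-2}(-t)$. Mehler's formula therefore gives

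$$\frac{r^2}{\phi^2}=\sum_{j\ge0}\frac{\mathrm{He}_j(t)^2}{(j+2)!}=\int_0^1\sqrt{\frac{1-x}{1+x}}\;e^{t^2x/(1+x)}\,dx.$$

This increases for $t\ge0$, so $\Delta'$ increases on $[1/2,1)$. Extension by zero preserves convexity. □

**Lemma 2.2.** *Let $0<\rho<1$ and $\Delta(\rho)<\delta<1$. Take $t$ from (2) and put $\sigma=\delta\Phi/r$. There is $\beta>0$ with*

$$\sigma^2=\beta^2\rho(1-\rho)+\delta(1-\delta),\tag{6}$$

*and*

$$\inf_z\{\beta\rho+\sigma z+\delta\zeta(z)\}>0,\qquad\delta(1-\delta)\,\mathbb E\zeta'(Z)^2<\sigma^2.\tag{7}$$

*All these quantities are continuous in $(\delta,\rho)$.*

*Proof.* The hypothesis says $(1-\delta)/\delta<\Phi/\bar\Phi$, which is the second inequality of (7). It also gives

$$\sigma^2-\delta(1-\delta)>\frac{\delta^2}{r^2}\Big(\Phi^2-\frac{\Phi}{\bar\Phi}r^2\Big)=\frac{\delta^2}{r^2}\,\frac{\Phi ab}{\bar\Phi}=\frac{\delta^2a^2}{r^2}\,\frac{1-\rho}{\rho}.$$

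Thus $\beta$ exists and $\beta\rho>\delta a/r$. By (5), the infimum in (7) equals $\beta\rho-\delta a/r$. □

## 3 Row laws that are uniform in the graph

### 3.1 The rescaled field operator

Fix $\varepsilon_0>0$ and a set $A$ of *active* neurons, all of degree at most $(1-\varepsilon_0)m$. Fix real numbers $u_i$ for $i\in A$, and read $e^{u_j}=0$ for $j\notin A$. For $\theta$ defined on the edges meeting $A$, put

$$(\mathcal T\theta)_i=m^{-1/2}\sum_{j\sim i}\omega_{ij}\theta_{ij}s_j\quad(i\in A),\qquad\omega_{ij}=\Big(\frac{e^{u_i}}{e^{u_i}+e^{u_j}}\Big)^{1/2}.$$

The range of $\mathcal T$ consists of the arrays $(e^{u_i/2}(JS)_i)_{i\in A}$ with $J$ symmetric and supported on the edges. Let $\Pi$ be the orthogonal projection onto it, and put $\mathcal M=\mathcal T\mathcal T^*$. Thus

$$(\mathcal MX)_i=\frac1m\sum_{j\sim i}\big(\omega_{ij}^2\langle X_i,s_j\rangle+\omega_{ij}\omega_{ji}\langle X_j,s_i\rangle\big)s_j.$$

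The asymmetric counterparts are $(\mathcal M^{\rm row}X)_i=m^{-1}\sum_{j\sim i}\langle X_i,s_j\rangle s_j$ and the projections $\Pi_i$ onto $\operatorname{span}\{s_j:j\sim i\}$.

Let $\mathcal E$ be the event that, for each active $i$, (I1) holds for the vectors $\mathbf 1$ and $s_j$, $j\sim i$. These become independent sign vectors after multiplication by $s_i$, so $\mathcal E$ holds w.o.p.

Since $\omega_{ij}^2+\omega_{ji}^2=1$, on $\mathcal E$ the spectrum of $\mathcal T^*\mathcal T$ lies in a fixed interval $[c,C]$. So does the nonzero spectrum of $\mathcal M^{\rm row}$. Given $\eta\in(0,1)$, fix a polynomial $f$ with $f(0)=0$ and $|f-1|\le\eta$ on $[c,C]$. Then $P=f(\mathcal M)$ satisfies $\|P-\Pi\|_{\rm op}\le\eta$ on $\mathcal E$. The complement of $\mathcal E$ contributes $o(1)$ to expectations of polynomially bounded quantities.

No constant below depends on $G$, $A$ or $u$.

### 3.2 Weighted diagrams

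A *diagram* is a finite simple bipartite graph whose vertices are called neurons and patterns. It has two *terminals*, the first of which is a neuron, called the root. Isolated nonterminal vertices are *ghosts*.

A diagram carries a bounded deterministic weight $w$, which is a function of the labels of its neurons. We require $w=0$ unless every neuron label can be reached from the root label, within the set of labels used, by steps $i\to j$ with $i\in A$ and $j\sim i$.

If there are $g$ ghosts and $v$ other nonterminal vertices, the value of the diagram at $(x,y)$ is

$$m^{-v/2-g}\sum_\varphi w(\varphi)\prod_{\text{edges }pq}S_{\varphi(p)\varphi(q)}.\tag{8}$$

The sum runs over injective labelings that send the terminals to $x\in A$ and $y$.

An *array* is a sum of boundedly many diagrams of bounded size. Its second terminal is a pattern unless stated otherwise. An array multiplied by $m^{-1/2}$ is *negligible*, and $\simeq$ means equality up to a negligible array. Bounded deterministic row factors can be absorbed in the weights. Put $v_i(X)=\mathbb EX_{i\mu}^2$, which does not depend on $\mu$.

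The *branches* of a diagram are the components left after deleting terminals and ghosts. The diagram is *proper* if each branch is adjacent to both terminals. We use three kinds of proper diagram:

- A *plain* diagram is a path between the terminals, together with ghosts.
- A *Gaussian* diagram has one branch and no edge between the terminals.
- A *block* has at least two branches.

Sums of these are called plain, Gaussian and *fresh* arrays respectively. A plain array is a row multiple of $S$ plus a Gaussian array.

**Lemma 3.1 (Entrywise operations).** *Entries of arrays have bounded moments of every order, and entrywise products of arrays are arrays.*

*(a) Products of proper arrays are proper up to negligible terms. For proper $X$, w.o.p. and uniformly in $i$, we have $m^{-1}\sum_\mu X_{i\mu}=\mathbb EX_{i1}+o(1)$.*

*(b) Let $Z^1,\dots,Z^l$ be Gaussian arrays. Up to $O(m^{-1/2})$, the joint moments of $(S_{i\mu},Z^1_{i\mu},\dots,Z^l_{i\mu})$ are those of a uniform sign and an independent centered Gaussian vector.*

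*(c) Let $Z$ be a Gaussian array with $v_i(Z)=1+O(m^{-1/2})$, and let $k\ge2$. Then $S\circ\mathrm{He}_k(S\circ Z)$ is fresh up to negligible terms.*

Gaussian laws are determined by their moments. Hence (a) and (b) also give the row averages of continuous functions of polynomial growth, uniformly over compact families of such functions.

**Lemma 3.2 (Linear operations).** *Fix a polynomial $q$.*

*(a) The arrays $q(\mathcal M)S$ and $q(\mathcal M^{\rm row})S$ are plain up to negligible terms.*

*(b) There are deterministic $D_i$ and $T_{ij}\ge0$, and a linear map $V$ from fresh to Gaussian arrays, such that*

$$(q(\mathcal M)\Xi)_i\simeq D_i\Xi_i+(V\Xi)_i,\qquad v_i(V\Xi)=\sum_jT_{ij}v_j(\Xi)+O(m^{-1/2}).$$

*The array $V\Xi$ is entrywise uncorrelated with every plain array, and*

$$D_i=\mathbb E\,q(\mathcal M)_{i\mu,i\mu}+o(1),\qquad D_i^2+\sum_jT_{ij}=\mathbb E\,(q(\mathcal M)^2)_{i\mu,i\mu}+o(1).$$

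*(c) Suppose $A=[n]$ and $u=0$. Then each of*
$$\mathbb E\,q(\mathcal M)_{i\mu,i\mu},\qquad\mathbb E\,S_{i\mu}(q(\mathcal M)S)_{i\mu},\qquad v_i(q(\mathcal M)S)$$
*is, up to $o(1)$, a finite linear combination of the numbers $\hom_i(F,G)/m^{|F|-1}$. The coefficients depend only on $q$.*

Both lemmas are proved in Section 7.

## 4 One construction for primal and dual certificates

**Proposition 4.1.** *Let $\mathcal K$ be a compact subset of $\{(\delta,\rho)\in(0,1)^2:\delta>\Delta(\rho)\}$. There is $\kappa>0$, depending only on $\mathcal K$, such that the following holds for each $\varepsilon>0$ and all sufficiently small $\eta$.*

*Let $Q$ be $P$ or $I-P$, and let $R$ be plain up to negligible terms. Suppose that for each $i\in A$ there is $(\delta_i,\rho_i)\in\mathcal K$ such that*

- *$\mathbb EQ_{i\mu,i\mu}$ and $\mathbb E(Q^2)_{i\mu,i\mu}$ are within $4\eta$ of $\delta_i$;*
- *$\mathbb ES_{i\mu}R_{i\mu}$ and $v_i(R)$ are within $4\eta$ of $\rho_i$.*

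*Then there is a fresh array $\Xi$ with $v_i(\Xi)=1+o(1)$ such that $Y_i=\beta(\delta_i,\rho_i)R_i+(Q\Xi)_i$ satisfies, w.o.p.,*

$$\|(\kappa-s_i\circ Y_i)_+\|_m\le\varepsilon\qquad\text{for every }i\in A.$$

*Proof.* Apply Lemma 2.2 in each row, and suppress the index $i$ on scalars. By compactness, the infimum in (7) is at least some $\kappa>0$. Likewise $\delta(1-\delta)\mathbb E\zeta'^2/\sigma^2\le\lambda$ for some $\lambda<1$.

Truncate the Hermite series of $\zeta$ at degree $L$ and renormalize it to unit norm, obtaining $\zeta_L$. Then $\zeta_L\to\zeta$ in $L^2$, uniformly on $\mathcal K$. Also $\mathbb E\zeta_L'^2\le\mathbb E\zeta'^2$, because this quantity is the mean Hermite degree.

Let $Z^0$ be the Gaussian part of $R$, normalized to variance one in each row. Take $V$ and $T$ from Lemma 3.2(b) for $Q$, and put $(U\Xi)_i=(\sum_jT_{ij})^{-1/2}(V\Xi)_i$. Then $v_i(U\Xi)$ is a weighted average of the $v_j(\Xi)$, up to $O(m^{-1/2})$. The hypotheses give

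$$\begin{aligned}R&\simeq(\rho+O(\eta))\,S+\big(\sqrt{\rho(1-\rho)}+O(\eta)\big)Z^0,\\ Q\Xi&\simeq(\delta+O(\eta))\,\Xi+\big(\sqrt{\delta(1-\delta)}+O(\eta)\big)U\Xi.\end{aligned}\tag{9}$$

Define fresh arrays $\Xi^k$ and Gaussian arrays $Z^{k+1}$ by

$$\Xi^k\simeq S\circ\zeta_L(S\circ Z^k),\qquad\sigma Z^{k+1}=\beta\sqrt{\rho(1-\rho)}\,Z^0+\sqrt{\delta(1-\delta)}\,U\Xi^k.$$

The last two summands are uncorrelated. By (6) and induction, all $Z^k$ and $\Xi^k$ have variance $1+O(m^{-1/2})$, so Lemma 3.1(c) applies at every step.

For jointly Gaussian standard variables $Z,Z'$,

$$\mathbb E(\zeta_L(Z)-\zeta_L(Z'))^2\le\mathbb E\zeta_L'^2\cdot\mathbb E(Z-Z')^2.$$

This follows by expanding in Hermite polynomials and using $1-x^k\le k(1-x)$ on $[-1,1]$. Consequently

$$\max_iv_i(\Xi^{k+1}-\Xi^k)\le\lambda\max_iv_i(\Xi^k-\Xi^{k-1})+o(1).$$

Take $\Xi=\Xi^k$ and $z=S\circ Z^{k+1}$. By (9),

$$S\circ Y\simeq\beta\rho+\sigma z+\delta\zeta_L(z)+E,\qquad v_i(E)\le C(\eta^2+\lambda^k)+o(1),$$

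where $E$ is proper and $C$ depends only on $\mathcal K$. By Lemma 3.1, both $\|E_i\|_m$ and $\|(\zeta-\zeta_L)(z_i)\|_m$ are at most $\varepsilon/2$ w.o.p., once $\eta$ is small and $k,L$ are large fixed numbers. Now apply the first inequality of (7). □

**Lemma 4.2 (Approximate duals exclude storage).** *For each $\kappa>0$ there is $\varepsilon>0$ with the following property on $\mathcal E$. Suppose $Y=Y'+Y''$, and for every $i\in A$ the four numbers*

$$\|(\kappa-s_i\circ Y_i)_+\|_m,\qquad|\langle Y_i,\mathbf 1\rangle|/m,\qquad\|(\mathcal MY')_i\|_m,\qquad\|\Pi_iY''_i\|_m$$

*are at most $\varepsilon$. If $A$ is nonempty, then $G$ does not store $S$.*

*Proof.* A solution of (1) gives nonzero vectors $H_i=(\mathcal T\theta)_i+h_i'\mathbf 1$ with $s_i\circ H_i\ge0$. By (I1),

$$m^{-1}\langle Y_i,H_i\rangle\ge\kappa\|H_i\|_1/m-\varepsilon\|H_i\|_m\ge(c\kappa-\varepsilon)\|H_i\|_m.$$

On the other hand, $\omega_{ij}^2+\omega_{ji}^2=1$, Cauchy–Schwarz in $j$, and (I1) give

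$$\langle Y',\mathcal T\theta\rangle=\sum_{i\in A}\sum_{j\sim i}\omega_{ij}^2(\mathcal T^*Y')_{ij}\theta_{ij}\le C\sum_i\|(\mathcal MY')_i\|\,\|(\mathcal T\theta)_i\|.$$

Also $\|(\mathcal T\theta)_i\|_m+|h_i'|\le C\|H_i\|_m$. The terms involving $Y''$ and the biases are bounded row by row. Altogether $m^{-1}\sum_i\langle Y_i,H_i\rangle\le C\varepsilon\sum_i\|H_i\|_m$, which is a contradiction for small $\varepsilon$. □

When Proposition 4.1 is used with $Q=I-P$, two of these conditions are automatic. The entries of $Y$ have mean $o(1)$, and $\|\mathcal MQ\|_{\rm op}\le C\eta$ on $\mathcal E$. Lemmas 3.1(a) and 3.2(b) then give, w.o.p.,

$$\langle Y_i,\mathbf 1\rangle=o(m),\qquad\|(\mathcal MQ\Xi)_i\|_m\le C\eta.\tag{10}$$

## 5 The upper bound for every graph

*Proof of Theorem 1.1.* A neuron of degree $d_i$ can realize at most $2\sum_{k\le d_i}\binom{m-1}{k}$ label vectors [3]. We may therefore assume that all degrees are at least $m/4$.

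**Choice of the active set.** Put $\Delta_i=\Delta(d_i/m)$. Removing the neurons with $\Delta_i\le\varepsilon$ preserves (3). Among the nonempty subsets of what remains, let $A$ minimize

$$\lambda=\frac{e(A)}{m\sum_{i\in A}(\Delta_i-\varepsilon/2)}.$$

Then $1/8\le\lambda<1$. The numbers $\delta_i=\lambda(\Delta_i-\varepsilon/2)$ lie in $[\varepsilon/16,\Delta_i-\varepsilon/2]$, and

$$e(B)\ge m\sum_{i\in B}\delta_i\quad\text{for all }B\subseteq A,\text{ with equality for }B=A.\tag{11}$$

Active degrees are at most $\Delta^{-1}(\varepsilon)m$, so Section 3 applies.

**Choice of the scales.** Let $W_i$ be the matrix of the quadratic form $J\mapsto\|(JS)_i\|_m^2$ on the edges meeting $A$. Define

$$\Lambda(u)=\mathbb E\Big[\log\det\sum_{i\in A}e^{u_i}W_i\;\Big|\;\mathcal E\Big]-m\sum_{i\in A}\delta_iu_i.$$

On $\mathcal E$, the matrix $W_i$ dominates $c$ times the identity on the edges at $i$. With $B_x=\{i\in A:u_i>x\}$, it follows from (11) that

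$$\Lambda(u)+Ce(A)\ge\sum_{e}\max_{i\in e\cap A}u_i-m\sum_i\delta_iu_i=\int_{\mathbb R}\Big(e(B_x)-m\sum_{i\in B_x}\delta_i\Big)dx\ge0.$$

A smooth function that is bounded below has points of arbitrarily small gradient. Here

$$\partial_i\Lambda=\sum_\mu\mathbb E[\Pi_{i\mu,i\mu}\mid\mathcal E]-m\delta_i.$$

Hence some deterministic $u$ gives $\mathbb E\Pi_{i\mu,i\mu}=\delta_i+o(1)$ for all $i\in A$. The scales may be very uneven, but Section 3 is uniform in $u$.

**The certificate.** Take $Q=I-P$ and $R=S-f(\mathcal M^{\rm row})S$. On $\mathcal E$ we have $\|R_i-(I-\Pi_i)s_i\|_m\le\eta$, and $s_i$ is independent of $\Pi_i$. The hypotheses of Proposition 4.1 therefore hold with the pairs $(1-\delta_i,\,1-d_i/m)$. These lie in a fixed compact set $\mathcal K$, because

$$1-\delta_i\ge\Delta(1-d_i/m)+\varepsilon/2.$$

Put $Y'=Q\Xi$ and $Y''_i=\beta_iR_i$. Then $\|\Pi_iY_i''\|_m\le C\eta$. For small $\eta$, (10) and Lemma 4.2 exclude storage.

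**The mean-degree bound.** Put $x_i=d_i/m$ and $\bar x=\bar d/m$. Suppose no set satisfies (3) with a tolerance $\varepsilon'$. Singletons give $x_i\ge\Delta(x_i)-\varepsilon'$, so $x_i+\varepsilon'\ge1/2$. The whole vertex set and convexity give

$$\frac{\bar x}2\ge\frac1n\sum_i\Delta(x_i+\varepsilon')-\varepsilon'\ge\Delta(\bar x+\varepsilon')-\varepsilon'.$$

This is impossible if $\bar x\le1/(\alpha_*+\varepsilon)$ and $\varepsilon'$ is small in terms of $\varepsilon$. □

## 6 The threshold for homogeneous graphs

*Proof of Theorem 1.2.* Take $A=[n]$, $u=0$ and $m/d\to\alpha>1$.

**Existence of $\rho$.** The minimum in the theorem equals $\|(I-\Pi)S\|_F^2$. By Lemma 3.2(c), $\mathbb E\langle S,PS\rangle/(nm)$ converges to a polynomial in $1/\alpha$ and finitely many $\tau(F)$. Let $\eta\to0$. The polynomial $f$ can be chosen independently of the graph and locally uniformly in $\alpha$. Thus $\rho(\alpha)$ exists and is continuous in $\alpha$ and in the densities $\tau$.

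The function $\rho$ is nonincreasing. Indeed, the mean square residual is the average of its values on all subsets of $m'<m$ patterns, and the minimum of an average is at least the average of the minima.

**Comparison with asymmetric least squares.** We claim that, with constants depending on $\alpha$,

$$c\,(1-\tau(K_3))\le\frac1\alpha-\rho(\alpha)\le C\,(1-\tau(K_3)).\tag{12}$$

Let $\hat J$ minimize $\|JS-S\|_F$ over matrices supported on the edges, without symmetry. Its expected squared residual is $nm(1-1/\alpha+o(1))$. By Pythagoras and (I1), the quantity $1/\alpha-\rho$ is comparable, up to $o(1)$, to $n^{-1}\mathbb E[\|\hat J-\hat J^\top\|_F^2;\mathcal E]$.

For an edge $ij$, let $Q_{ij}$ project orthogonally to the rows $s_k$ with $k\sim i$, $k\ne j$. Then

$$\hat J_{ij}=\frac{\langle s_i,Q_{ij}s_j\rangle}{\langle s_j,Q_{ij}s_j\rangle}.$$

Both $Q_{ij}$ and $Q_{ji}$ are independent of $(s_i,s_j)$. The denominators are $(1+o(1))(m-d)$ w.o.p., by the Hanson–Wright inequality. Hence

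$$(m-d)^2\,\mathbb E[(\hat J_{ij}-\hat J_{ji})^2;\mathcal E]=\mathbb E\|Q_{ij}-Q_{ji}\|_F^2+o(m).$$

Let $N$ be the set of $k\ne j$ adjacent to $i$ but not to $j$. The difference $Q_{ij}-Q_{ji}$ has norm at most one and rank at most $2|N|+o(m)$. Conversely, on $\mathcal E$,

$$\sum_{k\in N}\|Q_{ji}s_k\|^2=\sum_{k\in N}\|(Q_{ji}-Q_{ij})s_k\|^2\le Cm\|Q_{ij}-Q_{ji}\|_F^2,$$

and the left side has mean $|N|(m-d+o(m))$. The average of $|N|/d$ over the edges tends to $1-\tau(K_3)$. This proves (12).

**Location of the root.** Put $\gamma=1/\alpha$ and $W=SS^\top/m$. The limits $M_k$ of $\mathbb E\langle S,\mathcal M^kS\rangle/(nm)$ are

$$M_1=\gamma,\qquad M_2=\gamma(1+\gamma),\qquad M_3=\gamma(1+\gamma)^2+\tfrac12(1+\tau(K_3))\gamma^2.$$

The first two follow from $(\mathcal MS)_i=\sum_{j\sim i}W_{ij}s_j$. The third is the limit of $(4n)^{-1}\sum_i\sum_{j\sim i}\mathbb E(B_{ij}+B_{ji})^2$, where $B_{ij}=\sum_{k\sim i}W_{ik}W_{kj}$. To evaluate it, note that for $k\ne i,j$ the variables $W_{ik}W_{kj}-W_{ij}/m$ have variance $(1+o(1))m^{-2}$ and are orthogonal to each other and to $W_{ij}$.

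Cauchy–Schwarz gives $\rho\ge M_1^2/M_2>0$. The usual bound on the largest singular value of a sign matrix gives $\|\mathcal M\|_{\rm op}\le\max_i\|W_i\|_{\rm op}\le4$ w.o.p. On $[0,4]$,

$$\mathbf 1_{x=0}\le\Big(1-\frac x4\Big)\Big(1-\frac{4x}7\Big)^2=1-\frac{39}{28}x+\frac{30}{49}x^2-\frac4{49}x^3.$$

Insert the moments and let $\alpha\downarrow1$. This gives $\rho(1+)\ge15/28>1/2$.

The function $1/(2\alpha)-\Delta(\rho(\alpha))$ is therefore continuous, strictly decreasing, and positive near $\alpha=1$. By (12) it is nonpositive at $\alpha_*$, and it vanishes there exactly when $\tau(K_3)=1$. This proves the assertions about the root $\alpha_c$.

**The two certificates.** By homogeneity, each quantity in Lemma 3.2(c) equals its average over $i$, up to $o(1)$. Those averages are controlled by $\|P-\Pi\|_{\rm op}\le\eta$, and $\operatorname{tr}\Pi/(nm)\to\delta:=1/(2\alpha)$ on $\mathcal E$.

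If $\alpha>\alpha_c$, apply Proposition 4.1 with $Q=I-P$, $R=QS$ and the constant pair $(1-\delta,1-\rho)$. The same averaging gives $v_i(\mathcal MR)\le C\eta^2$. Lemma 3.1(a), (10) and Lemma 4.2, with $Y''=0$, exclude storage.

If $\alpha<\alpha_c$, take $Q=P$, $R=PS$ and the pair $(\delta,\rho)$. Then $Y=P(\beta S+\Xi)$ lies exactly in the range of $\mathcal T$. Divide by $\kappa$. For every $\varepsilon>0$ we obtain w.o.p. a symmetric $J$, supported on the edges, with

$$\|(1-s_i\circ(JS)_i)_+\|_m\le\varepsilon\qquad\text{for all }i.\tag{13}$$

Proposition 8.2 upgrades (13) to strict storage. Loads $\alpha\le1$ follow by discarding patterns. □

# Part II. Diagram and rounding proofs

## 7 Proof of the diagram lemmas

**The label count.** Fix the labels of the root and of any further vertices. The remaining $l$ vertices then have $O(m^l)$ labelings of nonzero weight. To see this, choose a spanning tree of steps $i\to j$, and note that each step has at most $m$ targets. All error estimates below use the graph only through this count.

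*Proof of Lemma 3.1.* By the label count, each monomial in (8) has coefficient $O(m^{-v/2})$, and the absolute values of the coefficients sum to $O(m^{v/2})$. The second moment is therefore bounded. Hypercontractivity for polynomials in independent signs bounds every fixed moment. The same argument applies to diagrams with one terminal. In particular, entries of arrays are at most $m^{0.01}$ w.o.p.

Expand a product of two diagrams according to which nonterminal labels coincide, and cancel doubled edges. A merged pair of vertices arrives with normalization at most $m^{-1}$. It needs $m^{-1}$ if it has become isolated, and $m^{-1/2}$ otherwise. Each term is thus a diagram. It is negligible unless no ghost is merged and every merged vertex becomes isolated.

If a merged vertex becomes isolated, all its nonterminal neighbours are merged as well. So in the surviving terms whole branches cancel in pairs, and all other branches are unchanged. Properness is preserved.

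A diagram without edges is deterministic. A proper diagram with an edge has mean zero, and neither of its terminals is isolated. Its average over $\mu$ is then $m^{-1/2}$ times a one-terminal diagram. This proves (a).

For a Gaussian array $Z$, let $Z^{[k]}$ be the part of the entrywise power $Z^k$ in which the factors share no nonterminal label. In $Z\circ Z^{[k]}$, the branch of the new factor either remains separate or cancels one of the $k$ old branches. The cancellations sum to $v_i(Z)$, except that the resulting ghosts must avoid the other labels. Removing this restriction adds negligible terms. Hence

$$Z\circ Z^{[k]}\simeq Z^{[k+1]}+k\,v_i(Z)\,Z^{[k-1]}.$$

This is the Hermite recursion. If $v_i(Z)=1+O(m^{-1/2})$, it gives $\mathrm{He}_k(Z)\simeq Z^{[k]}$. Multiplication by $S$ only adds the edge between the terminals, so (c) follows.

Finally, $Z^{[k]}$ has mean zero for $k\ge1$, and $S\circ Z^{[k]}$ has mean zero for $k\ge0$. Applying the recursion to linear combinations of $Z^1,\dots,Z^l$ proves (b). □

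*Proof of Lemma 3.2.* Both $\mathcal M$ and $\mathcal M^{\rm row}$ are built from the two moves

$$X\mapsto\big(m^{-1/2}\langle X_i,s_j\rangle\big)_{i\sim j},\qquad\theta\mapsto\Big(m^{-1/2}\sum_{j\sim i}\theta_{ij}s_j\Big)_i.$$

Between the moves we may exchange two active terminals and multiply by a bounded function on the edges. These operations preserve the reachability condition on weights.

**The effect of one move.** A move sums over the old second terminal $x$ and joins it to a new terminal $y$. If $y$ has a new label, an edge is appended. Otherwise $y$ coincides with a nonterminal vertex, which leaves a spare factor of at most $m^{-1/2}$. That factor is absorbed only if $x$ becomes a ghost, which requires that its only edge led to this vertex.

Up to negligible terms, a move is therefore the sum of two operations:

1. Append an edge at the second terminal.
2. Delete the last edge, if the second terminal has degree one and its neighbour is not the root.

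Arrays remain arrays, so negligible terms remain negligible.

A *word* is a chain of single edges and at most one block, glued end to end, together with ghosts. Call the gluing vertices *joints*. The two operations and the exchange of terminals preserve words. A block is never deleted, since its terminals have degree at least two. Starting from $S$ proves (a).

**Fresh input.** Starting from $\Xi$ produces words that contain one block of $\Xi$. The weight of such a word is the weight of its block times a second factor. That factor depends only on the terminals, the joints and the newly created ghosts. It is the same for every block.

The words with a single link sum to $D_i\Xi_i$, up to negligible terms. Let $V\Xi$ be the sum of the longer words, which are Gaussian diagrams.

Two diagrams are uncorrelated unless they are isomorphic after removal of ghosts. In particular $V\Xi$ is uncorrelated with plain arrays. The joints are exactly the vertices that separate the terminals. So an isomorphism between words matches joints with joints, and the block with the block.

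Group the terms of $V\Xi$ by length, by position of the block, and by the labels of the joints. Different groups are uncorrelated. Consider a group with $l$ joints whose block has neuron terminal $j$. Let $\varpi$ be its second factor, summed over the new ghosts with their normalization. The group contributes $m^{-l}\varpi^2v_j(\Xi)$ to the variance, apart from restrictions that certain labels be distinct. By the label count, removing these restrictions costs $O(1/m)$ in total. Summing the coefficients $m^{-l}\varpi^2$ for fixed $j$ defines $T_{ij}\ge0$.

To identify $D_i$ and $\sum_jT_{ij}$, replace $\Xi$ by an independent sign matrix $S'$, drawn as an edge of a second colour. This edge cannot cancel against $S$, so the same expansion holds with the same coefficients. Averaging over $S'$ gives

$$\mathbb E\,S'_{i\mu}(q(\mathcal M)S')_{i\mu}=\mathbb E\,q(\mathcal M)_{i\mu,i\mu},\qquad v_i(q(\mathcal M)S')=\mathbb E(q(\mathcal M)^2)_{i\mu,i\mu}.$$

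This proves (b).

In (c), every weight in the expansions of $q(\mathcal M)S$ and $q(\mathcal M)S'$ is a constant times a product of adjacency indicators. These indicators connect all neurons of the diagram. Each stated quantity is a normalized sum of one such product, or of two glued along the path. Noninjective labelings contribute $O(1/m)$, and the claim follows. □

## 8 From approximate to strict storage

We withh- old a small fraction of the neurons and insert them one at a time. Each satisfies its own constraints and also pushes up the smallest margins of its earlier neighbours. In this section $X(w)=y\circ\sum_{j\le k}w_js_j$ is the margin vector of a new neuron with labels $y$.

**Lemma 8.1 (A new neuron helps every neighbour).** *Let $0.55m\le k\le(1-\varepsilon_0)m$. There are constants $c_1,C_1>0$, depending only on $\varepsilon_0$, such that independent sign vectors $s_1,\dots,s_k$ have the following property w.o.p.*

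*For all probability vectors $p_1,\dots,p_k$ on $[m]$ there is a map $y\mapsto w(y)$ such that, for a uniform sign vector $y$, we have $X(w)\ge1/2$ w.o.p., and for every $j$,*

$$|w_j|\le m^{-0.45},\qquad\mathbb E_yw_j^2\le\frac{C_1}m,\qquad\mathbb E_y\big[w_j\langle p_j\circ s_j,y\rangle\big]\ge\frac{c_1\|p_j\|}{\sqrt m}-\frac{C_1}m.\tag{14}$$

*Proof.* Call the last expectation the *gain* of $j$. Here $S$ denotes the $k\times m$ matrix with rows $s_j$. We may assume that $\|S\|_{\rm op}^2\le Cm$ and that $\sum_{\mu\ne\nu}\langle s^\mu,s^\nu\rangle^4\le Cm^3$ for each $\nu$. By Markov's inequality, an event that holds w.o.p. jointly also holds w.o.p. in $y$ for an overwhelming set of $S$.

**A helping direction.** Let $B$ have the unit rows $p_j\circ s_j/\|p_j\|$. Put

$$w'=m^{-1/2}By,\qquad z_\mu=m^{-1/2}\|B^\top s^\mu\|,\qquad w''=k^{-1}S(z\circ y).$$

Then $\|z\|^2\le Cm$. The entries of $w'$ and $w''$ are Rademacher sums of variance $O(1/m)$. The gain of $j$ from $w'$ is $\|p_j\|/\sqrt m$. Its gain from $w''$ is $\langle z,p_j\rangle/k\ge0$.

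We have $\mathbb E_yX(w')_\mu^4\le3z_\mu^4$. Also $X(w'')=z+\xi$, where

$$\xi_\mu=\frac{y_\mu}k\sum_{\nu\ne\mu}z_\nu y_\nu\langle s^\mu,s^\nu\rangle,\qquad\sum_\mu\mathbb E_y\xi_\mu^4\le\frac{3\|z\|^2}{k^4}\sum_\nu z_\nu^2\sum_{\mu\ne\nu}\langle s^\mu,s^\nu\rangle^4\le Cm.$$

Apply $(x+T)_-^2\le x^4/T^2$ to $X(w')+Lz$ and to $L\xi+L^3$. For every $L\ge1$,

$$\mathbb E_y\big\|\big(X(w'+Lw'')+L^3\big)_-\big\|_m^2\le C/L^2.\tag{15}$$

**A base solution.** Put $\lambda=1/(2L^3)$. Apply Proposition 4.1 to the star whose centre has labels $y$ and is the only active neuron. Take $Q=P$, $R=Py$ and $\delta=\rho=k/m$, so that $\delta>1/2>\Delta(\rho)$. This gives $w^0$ with

$$\|(1-X(w^0))_+\|_m\le\lambda/L\quad\text{w.o.p.}$$

By Section 7, $\sqrt m\,w^0_j$ is a sum of words from the centre to $j$, up to negligible terms. Averaging over $y$ kills every diagram whose root is not isolated. Since the square of a proper array is proper up to negligible terms, $\mathbb E_y(w_j^0)^2\le C_L/m$ w.o.p.

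Next put $M_{j\mu}=m\,\mathbb E_y[w_j^0y_\mu]$. Only diagrams whose root has degree one contribute. The root is deleted, and its neighbour becomes a terminal labelled $\mu$. Thus $M$ is again a sum of words up to negligible terms. Regard the $k$ features as an active clique, so that all bounded weights are allowed. Lemma 3.1(a) gives $m^{-1}\sum_\mu M_{j\mu}^4\le C_L$ for every $j$, w.o.p. Since $|x|\le T+x^2/T$, the gain of $j$ from $w^0$ is at least

$$-\frac Tm-\frac{C_L\|p_j\|}{T\sqrt m}\qquad\text{for every }T>0.\tag{16}$$

**An exact correction.** Put $\tilde w=w^0+\lambda(w'+Lw'')$ and $e=(1/2-X(\tilde w))_+$. By (15), $\mathbb E_y\|e\|_m^2\le C\lambda^2/L^2$, with $C$ independent of $L$.

Apply (I2) to the vectors $y\circ s_j$. With $\pi$ ranging over probability vectors, the minimax theorem gives

$$\max_{\|v\|_\infty\le\ell}\ \min_\pi\langle\pi,X(v)-e\rangle\ge\min_\pi\,(c\ell m-\|e\|)\|\pi\|.$$

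Hence some $v$ has $X(v)\ge e$ and $\|v\|_\infty\le C\|e\|_m/\sqrt m$. Put $w=\tilde w+v$, so that $X(w)\ge1/2$.

By Cauchy–Schwarz, $v$ lowers the gain of $j$ by at most $C\lambda\|p_j\|/(L\sqrt m)$. Choose $L$ large, and then choose $T$ large in (16). This gives the gain in (14) with $c_1=\lambda/2$. The second-moment bound follows from the estimates above.

Finally, w.o.p. all $|\tilde w_j|\le Cm^{-0.49}$. Then $\|e\|_m\le Cm^{0.01}$ and $|w_j|\le m^{-0.45}$. For exceptional $y$ set $w=0$. The resulting change in the expectations is absorbed by $C_1/m$. □

**Proposition 8.2.** *A homogeneous sequence with $m/d\to\alpha\in(1,\alpha_c)$ stores $S$ w.o.p., with zero biases.*

*Proof.* Fix a small $\epsilon_1>0$ with $\alpha/(1-\epsilon_1)<\alpha_c$. Declare each neuron *late* independently with probability $\epsilon_1$. The others form the *core*.

Consider a normalized rooted homomorphism count in the core. By the label count, each nonroot neuron affects it by $O(1/d)$, and these effects sum to $O(1)$. By McDiarmid's inequality we can therefore fix the late set, independently of $S$, so that:

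- the core is homogeneous of degree $(1-\epsilon_1)d$, with the same densities $\tau$;
- every neuron has $(\epsilon_1+o(1))d$ late neighbours.

Apply (13) to the core, using only core rows, with error at most $c_1\epsilon_1/12$.

Insert the late neurons in a fixed order, revealing each row $y$ upon insertion. Apply Lemma 8.1 to the earlier neighbours, which number at least $0.55m$ if $\epsilon_1\le0.04$. Give the new edges the weights $w_j$. This adds $w_j\,s_j\circ y$ to the margin vector of neighbour $j$. The process is stopped if the lemma's property fails, which w.o.p. never happens. It remains to choose the vectors $p_j$.

**The potential.** For $0\le l\le m$ put $\vartheta_l=\sqrt{(l+1)/m}$, and let $H(p)=\sum_\mu p_\mu\log(mp_\mu)$. With $p$ ranging over probability vectors, define

$$\Psi_l(x)=\max_p\Big\{-\langle p,x\rangle-\vartheta_lH(p)-\frac{c_1l}{3\sqrt m}\|p\|\Big\}.$$

A neuron with margins $x$ and $l$ neighbours still to come has potential $\Psi_l(x)$. Every neuron starts with potential at most $-1/2$. For late neurons this follows from $x\ge1/2$. For core neurons it follows from (13) and Cauchy–Schwarz, since initially $l\ge\epsilon_1m/4$.

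Suppose neuron $j$ has $l+1$ updates left. Let $p=p_j$ be the maximizer in $\Psi_l(x)$, and put $\gamma=\sqrt m\|p\|\ge1$. Jensen's inequality gives $H(p)\le2\log\gamma$, so

$$\Psi_l(x)-\Psi_{l+1}(x)\le\frac1m\Big(\frac{\log\gamma}{\vartheta_l}+\frac{c_1\gamma}3\Big).\tag{17}$$

By Pinsker's inequality the penalty in $\Psi_l$ is $\vartheta_l$-strongly convex in $\ell_1$. The new margins $x'$ therefore satisfy

$$\Psi_l(x')-\Psi_l(x)\le U:=-w_j\langle p\circ s_j,y\rangle+\frac{w_j^2}{2\vartheta_l}.$$

Put $s=m^{0.1}$. By (14), $|sU|\le1$ and

$$s\,\mathbb E_yU^2\le2m^{-1.3}\gamma+C_1m^{-1.3}/\vartheta_l.$$

Use $\log\mathbb Ee^{sU}\le s\mathbb EU+s^2\mathbb EU^2$ together with (14) and (17). For large $m$,

$$\frac1s\log\mathbb E_ye^{s(\Psi_l(x')-\Psi_{l+1}(x))}\le\frac1m\Big(\frac{C+\log\gamma}{\vartheta_l}-\frac{c_1\gamma}3\Big)\le\frac{C}{m\vartheta_l^{3/2}}.$$

The last step uses $\log\gamma\le3\gamma^{1/3}$.

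A neuron receives at most $2\epsilon_1m$ updates, so these bounds sum to at most $C\epsilon_1^{1/4}$. The constant $C$ does not depend on $\epsilon_1$, so we may assume the sum is at most $1/8$. By exponential Markov, the final potential exceeds $-1/4$ with probability at most $e^{-s/8}$, apart from the exceptional events above. Finally,

$$\Psi_0(x)\ge-\min_\mu x_\mu-m^{-1/2}\log m.$$

A union bound over the neurons shows that all margins are positive. □

# Part III. Explicit capacities and remaining problems

## 9 Random dilution and the bipartite network

*Proof of Theorem 1.3.*

**(a)** By bounded differences, normalized homomorphism counts in $G(n,c)$ concentrate w.o.p., whether rooted at a vertex or at an edge. Thus $\tau(F)=c^{|E(F)|-|F|+1}$. Since $\rho$ depends only on $\tau$ and $\alpha$, we may average over the edge indicators $\xi_e$.

For every pair $e=\{i,j\}$, let $a_e$ be the $n\times m$ matrix with $s_j/\sqrt{2m}$ in row $i$, $s_i/\sqrt{2m}$ in row $j$, and zeros elsewhere. The columns of $\mathcal T$ are the $a_e$ with $\xi_e=1$. Let $Q_e$ project orthogonally to all columns other than $a_e$. It is independent of $\xi_e$. For a present edge put

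$$\chi_e=\|Q_ea_e\|^2=1/\big((\mathcal T^*\mathcal T)^{-1}\big)_{ee}.$$

We first show that $\chi_e\to\chi$ uniformly, w.o.p., for a constant $\chi>0$. Apply a polynomial in $\mathcal T^*\mathcal T$ to independent signs on the edges, drawn as a neuron–neuron link of a second colour. The two operations of Section 7 apply unchanged.

The diagonal entry at $e$ is the coefficient of the sign on $e$. Longer words do not contain that sign, because labelings are injective. Up to $o(1)$, the entry is therefore the coefficient of the one-link words. This is a combination of edge-rooted homomorphism densities, so it converges uniformly. Approximating $1/x$ on the spectrum of $\mathcal T^*\mathcal T$ proves the assertion.

The vectors $Q_ea_e/\chi_e$ form the dual basis of the columns. With $\mathcal M_0=\sum_ea_ea_e^*$, summed over all pairs, we obtain

$$\Pi=\chi^{-1}\sum_e\xi_eQ_ea_ea_e^*+o(1),\qquad(I-\Pi)\mathcal M_0=\sum_e(1-\xi_e)Q_ea_ea_e^*.$$

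The first identity holds w.o.p. in operator norm, since its error is $\mathcal T(\mathcal T^*\mathcal T)^{-1}\operatorname{diag}(1-\chi_e/\chi)\mathcal T^*$. The second is exact. Average both over $\xi$ and put $z=\chi(1-c)/c$. Then

$$\mathbb E_\xi(I-\Pi)=z(z+\mathcal M_0)^{-1}+o(1).\tag{18}$$

Let $W=SS^\top/m$. The nonzero spectrum of $\mathcal M_0$ is that of $J\mapsto(WJ+JW)/2$, compressed to symmetric matrices with zero diagonal. Before this compression, which has codimension $n$, the eigenvalues are the pairwise means of those of $W$. Taking traces in (18), with $\operatorname{tr}\Pi=(c+o(1))n^2/2$, gives the equation for $z$.

Testing (18) on $S$ gives

$$1-\rho=\lim\frac1n\min_{J=J^\top,\ J_{ii}=0}\operatorname{tr}\big[(I-J)W(I-J)+zJ^2\big].$$

Relax the constraint to $\operatorname{tr}J=0$, and put $g=n^{-1}\operatorname{tr}(W+z)^{-1}$. The relaxed minimizer is $I-(W+z)^{-1}/g$, with value $1/g-z$. Its diagonal tends to zero in mean square, by the standard concentration of diagonal resolvent entries. The two minima therefore have the same limit, which proves the formula.

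The continuity of $\alpha_c$ and its two limits follow from the continuity of $\rho$ in $\tau$ and the strict monotonicity of the crossing in (4).

**(b)** Suppose $F$ contains a cycle. Order its vertices from the root so that each has an earlier neighbour. Some vertex then has two earlier neighbours, and hence $o(d)$ possible labels in an injective homomorphism. So $\tau(F)=0$, while $\tau=1$ on trees. These are the limits of the densities in (a) as $c\to0$.

Put $y=1/(c\alpha)\to\infty$. The law $\mathrm{MP}_y$ has mass $1-1/y$ at zero and the rest at $y(1+o(1))$. The equation for $z$ becomes $1/\alpha=2y/(y+2z)+o(1)$, so $z/y\to\alpha-\frac12$. Hence

$$1-\rho=\lim\frac z{y+z}=\frac{\alpha-1/2}{\alpha+1/2}.$$

**(c)** Let $S_1,S_2$ hold the rows of the two sides. Let $x_k,x_l'$ be the eigenvalues of $S_1S_1^\top/m$ and $S_2S_2^\top/m$, and let $v_k,v_l'\in\mathbb R^m$ be the corresponding right singular vectors. The least-squares problem is diagonal in the singular bases, which gives

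$$\rho=\lim\frac1d\,\mathbb E\sum_{k,l}\frac{2x_kx_l'}{x_k+x_l'}\langle v_k,v_l'\rangle^2.$$

The matrix $S_2$ is independent of $S_1$, and its law is invariant under signed permutations of the columns. Averaging over these replaces $\langle v_k,v_l'\rangle^2$ by $1/m$. The Marchenko–Pastur law completes the proof. □

## 10 What does this argument leave open?

1. **Very sparse graphs.** The certificates must be valid in every row, and the union bound uses $n\le m^K$. Degrees of order $\log n$ are not covered.

2. **Inhomogeneous graphs.** Excluding (3) is necessary for storage but not sufficient, as regular triangle-free homogeneous graphs show. A threshold for every graph would have to optimize the least-squares part and the scales $u_i$ together.

3. **The worst wiring.** Theorem 1.2 shows that every homogeneous wiring stores more than two bits per synapse. The complete bipartite graph is the worst of our examples. We have not proved that it is the worst in general.

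## 11 Literature audit and model distinctions

All statements here concern optimized weights and strict storage of every pattern. They say nothing about basins of attraction or about a prescribed learning rule.

The asymmetric capacity two is due to Cover [3] and Gardner [4]. Gardner, Gutfreund and Yekutieli [5] obtained the value near $1.28$ by a replica calculation for strongly diluted symmetric networks. Theorem 1.3(b) confirms it at polynomial degree. Aguirre-López, Pastore and Franz [6] revisit that model and leave the fully connected case open. The graph $K_{d,d}$ is the architecture of Kosko's bidirectional memory [7].

For the complete graph, Theorem 1.2 gives $\alpha_-=\alpha_*$ in the notation of [1]. In particular it rules out, for problem (1), the symmetric capacity two of the historical claim discussed there. The plan of seeking a global positive dual, and the estimate (I2), come from [1].

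Several methods are adapted from other problems:

- Expansions in injective diagrams, with Gaussian connected pieces, appear in work of Jones and Pesenti [8] and are related to Male's traffic probability [9]. Lemmas 3.1 and 3.2 add weights that make such expansions uniform in a host graph.
- The behaviour of a nonlinear remainder as fresh noise goes back to Pennington and Worah [10]. The iteration in Section 4 is of the type introduced by Bolthausen [11], in the orthogonal form of Ma and Ping [12].
- The closest results in spirit concern ellipsoid fitting. Primal and dual witnesses are built from graph matrices in [13], and approximate fits are made exact in [14, 15].
- The determinant scaling in Section 5 follows Barthe [16] and Forster [17].
- Section 8 draws on the staged corrections of Kim and Roche [18] and the online potentials of Bansal and Spencer [19].
- The normalization of homomorphism counts is Frenkel's [20]. Identity (18) is an instance of the known equivalence between feature subsampling and ridge regularization [21].
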